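\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{aspt}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Span}{\mathrm{span}}

\begin{document}

\title{The Price of Unknown Eigenvectors in\\ Dimension Independent Non-convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with a ridge penalty can learn an overparameterized model without computing its principal components. Chen, Liu and Tong proved this for risks whose Hessian lies between $-\delta A$ and $A$, where $A$ has a fast decaying spectrum, the true parameter is bounded along each eigenvector of $A$, and $\delta$ is small. We determine how large $\delta$ can be, and find that the answer depends on what the learner knows about the eigenvectors. For every spectrum and every collection of known principal subspaces, we characterize the logarithm of the query complexity up to constants. For eigenvalues $i^{-2}$ and target error $\epsilon$, ridge SGD attains the optimal sample size $\epsilon^{-3}$ when $\delta\le c\epsilon^2$. Once $\delta\ge C\epsilon^2$, every algorithm needs $\exp(\Omega(1/\epsilon))$ queries, even if it sees exact derivatives of all orders and the negative curvature is confined to one direction. The subspace used for PCA truncation does not help. In contrast, the best $q$ principal subspaces move the threshold to order $\epsilon^{1+1/(2^{q+1}-1)}$, and knowledge of $A$ allows $\delta$ of order $\epsilon$.
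\end{abstract}

\section{Introduction}

Many high dimensional models depend strongly on only a few directions of their parameter. The classical way to use this structure is to find those directions by principal component analysis (PCA). The modern way is to run stochastic gradient descent (SGD) in the ambient space with a ridge penalty that treats all directions alike. It is natural to ask whether the second approach loses anything.

\citet{CLT20} gave a framework in which this question can be posed for non-convex models. Consider the population risk and the generalization error
\[
F(w)=\E_\zeta f(w,\zeta),\qquad G(w)=F(w)-F(w^*),\qquad w\in\reals^p,
\]
where $w^*$ minimizes $F$. They assume that
\begin{equation}\label{eq:hess}
-\delta A\preceq\nabla^2F(w)\preceq A
\end{equation}
in a region around $w^*$, for a matrix $A$ with summable eigenvalues $\lambda_i$. The parameter $w^*$ need only be bounded along each eigenvector of $A$, so its norm may grow with $p$. When $\lambda_i=i^{-1-\gamma}$, their Proposition 3.4 shows that ridge SGD reaches error $O(\epsilon)$ from about $\epsilon^{-3-2/\gamma}$ samples, provided that $\delta\lesssim\epsilon^{3+2/\gamma}$.\footnote{We parameterize the spectrum as in the proof of that proposition. Applied directly, their Corollary 2.6 allows the larger value $\delta\asymp\epsilon^{2+1/\gamma}$.} The algorithm does not use the eigenvectors of $A$, and the authors present this as an advantage over PCA.

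The purpose of this paper is to find the limits of such a guarantee. How much non-convexity can any algorithm tolerate, and does it help to know the eigenvectors?

\subsection{Main results and paper organization}

Our main finding is that the eigenvectors do not affect the minimax sample size of the convex problem, but can decide whether the non-convex problem takes polynomial or exponential effort. If the learner cannot tell a group of eigenvectors apart, then every direction in the group is effectively as non-convex as the worst one.

In Section \ref{sec:general}, the learner is told an arbitrary collection of principal subspaces of $A$. We prove a lower bound for all randomized algorithms (Theorem \ref{thm:lower}). It is matched, on a logarithmic scale, by SGD with one ridge weight per group and random restarts (Theorems \ref{thm:sgd} and \ref{thm:restart}). The bounds hold for every spectrum and involve $p$ only through sums over the eigenvalues.

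Section \ref{sec:low} evaluates these bounds for polynomial, exponential and spiked spectra. Table \ref{tab:main} gives the polynomial case. Its first row shows that isotropic ridge SGD has the best possible tolerance among methods that do not know the eigenvectors. A constant factor above that tolerance, the logarithm of the complexity is already of the same order as for $\delta=1$. For $\lambda_i=i^{-2}$, the thresholds with $0,1,2,\ldots$ known subspaces are $\epsilon^2,\epsilon^{4/3},\epsilon^{8/7},\ldots$. All proofs are in the appendix.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Known to the learner & $\delta_*$ & $\log N$ when $\delta\ge C\delta_*$\\
\hline
No eigenvectors & $\epsilon^{1+1/\gamma}$ & $\asymp\epsilon^{-1/\gamma}$\\
Principal subspaces of dimension $\ge\epsilon^{-1/\gamma}$ & $\epsilon^{1+1/\gamma}$ & $\asymp\epsilon^{-1/\gamma}$\\
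The best $q$ principal subspaces & $\epsilon^{1+\kappa_q}$ & $\gtrsim\epsilon^{-\kappa_q}$\\
The top $m$ eigenvectors, $1\le m^{1+\gamma}\le\epsilon^{-1/\gamma}$ & $m^{1+\gamma}\epsilon^{1+1/\gamma}$ & $\asymp\epsilon^{-1/\gamma}$\\
The matrix $A$ & $\epsilon$ & $\asymp|\log\epsilon|+(\delta/\epsilon)^{1/\gamma}$\\
\hline
\end{tabular}
\caption{The number $N$ of queries needed for error $\epsilon$ when $\lambda_i=i^{-1-\gamma}$. Here $\kappa_q=1/((1+\gamma)^{q+1}-1)$. In every row, $N\asymp\epsilon^{-2-1/\gamma}$ when $\delta\le c\delta_*$, and one SGD run attains this rate.}
\label{tab:main}
\end{table}

\subsection{Related works}

Spectrum dependent bounds for SGD are well developed for least squares; see \citet{DB16}, \citet{ZWBGK21} and, more recently, \citet{K26} and \citet{DABR26}. These results concern $\delta=0$. We know of no earlier lower bound on the admissible $\delta$ in the setting of \citet{CLT20}. Our results differ from the closest work on non-convex problems in three ways.

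\begin{enumerate}[1)]
\item Source of hardness. Exponential lower bounds obtained by hiding a minimum in one of many balls or caps go back to \citet{NY83}; see also \citet{MCJFJ19}. \citet{SZZ26} hide caps in functions with one negative Hessian eigenvalue, and obtain a deterministic lower bound for stationary points on a restricted domain. These bounds are exponential in the ambient dimension. We also hide caps, but a construction with one fixed matrix $A$ can give no more than the last row of Table \ref{tab:main}. Our new step is to let the eigenbasis vary with the hidden minimum, while keeping the spectrum fixed and the minimum bounded in that basis.

\item Measure of non-convexity. \citet{LR16} study thresholds for functions that are uniformly close to a convex function, under a zeroth order oracle. \citet{LP26} study stationary points of weakly convex functions. We study the global error under the anisotropic condition \eqref{eq:hess}.

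\item Unknown directions. A fixed number of known directions of negative curvature can be searched efficiently, as \citet{V92} showed for quadratic programs. An unknown subspace on which a function varies can be handled by random embeddings, or learned from gradients \citep{CO20,CLMO24}. Our lower bound persists when that subspace is given. The missing information is the position of the leading eigenvectors inside it.
\end{enumerate}

Several tools are borrowed. Smoothing hard instances by infimal convolution is used by \citet{GN15}. Convexifying with a direction dependent quadratic is the idea of the $\alpha$BB method \citep{ADFN98}, and our analysis of a single SGD run is the standard one for averaged iterates (see, e.g., \citealp{L12}). Ridge penalties centered at Gaussian points appear in \citet{PLB20}. The link between Gaussian small ball probabilities and metric entropy is due to \citet{KL93}. Proposition \ref{prop:stat} is the classical hyperrectangle argument \citep{DLM90}.

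\section{Matching Generalization Bounds}\label{sec:general}

We write $x\wedge y=\min\{x,y\}$, $x_+=\max\{x,0\}$ and $\|w\|_M^2=w^TMw$.

\subsection{Preliminaries: side information and the non-convexity profile}

Fix $p\ge6$, eigenvalues $1=\lambda_1\ge\cdots\ge\lambda_p>0$, a level $\delta\in[0,1]$ and a noise level $r>0$. The learner knows all of these.

\begin{aspt}\label{aspt:main}
The risk $F$ is $C^2$ and has a global minimizer $w^*$. For some orthonormal basis $v_1,\ldots,v_p$ and $A=\sum_i\lambda_iv_iv_i^T$, the following hold.
\begin{enumerate}[1)]
\item $-\delta A\preceq\nabla^2F(w)\preceq A$ for all $w\in\reals^p$.
\item $|\langle v_i,w^*\rangle|\le1$ for all $i$.
\item Each $f(\cdot,\zeta)$ is $C^1$, $\E\nabla f(w,\zeta)=\nabla F(w)$, and $\E\|\nabla f(w,\zeta)-\nabla F(w)\|^2\le r^2$ for all $w$.
\end{enumerate}
\end{aspt}

This is the non-sparse setting of \citet[Assumptions 2.2 and 3.3]{CLT20}, with their region taken to be all of $\reals^p$. Lower bounds for it also apply to their local version.

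Side information is described by a set of \emph{cuts} $\calC\subseteq\{1,\ldots,p-1\}$. For each $k\in\calC$, the learner is told the principal subspace $\Span(v_1,\ldots,v_k)$. Thus $\calC=\emptyset$ reveals nothing, and $\calC=\{k\}$ reveals what is needed for PCA truncation. The set $\calC=\{1,\ldots,m\}$ reveals the top $m$ eigenvectors up to sign.

Let $\zeta_1,\zeta_2,\ldots$ be i.i.d.\ samples. A \emph{query} chooses a point $w$ and an index $n$, and receives $f(w,\zeta_n)$ and $\nabla f(w,\zeta_n)$. Let $N_\calC(\epsilon)$ be the smallest $N$ for which some adaptive randomized algorithm, using at most $N$ queries, outputs $\hat w$ with $\Prob(G(\hat w)\le\epsilon)\ge2/3$ on every problem satisfying Assumption \ref{aspt:main}.

\begin{defn}\label{defn:profile}
Split $\{1,\ldots,p\}$ into consecutive \emph{blocks} by cutting between $k$ and $k+1$ for each $k\in\calC$. Let $\underline i$ be the first index of the block containing $i$, and put
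\[
b_i=\delta\lambda_{\underline i},\qquad a_i=\lambda_i\wedge b_i .
\]
We call the nonincreasing sequence $(a_i)$ the \emph{non-convexity profile}. For $t,\mu>0$, define
\[
\Psi(t)=\sum_i\lambda_i\wedge t,\qquad D(\mu)=\sum_ia_i\wedge\mu,\qquad H(\mu)=\sum_i\log\Big(1+\frac{a_i}{\mu}\Big).
\]
Let $D_\circ$ and $H_\circ$ be the last two sums restricted to $i\ge6$.
\end{defn}

If $A$ is known, then $a_i=\delta\lambda_i$. If $\calC=\emptyset$, then $a_i=\delta\wedge\lambda_i$, which can be far larger.

Omitting five terms has little effect. We have $a_6\ge\delta\lambda_6=\lambda_6a_1$, and the summands are concave nondecreasing functions of $a_i$ that vanish at zero. Hence
\begin{equation}\label{eq:circ}
D_\circ\ge\lambda_6D/6,\qquad H_\circ\ge\lambda_6H/6.
\end{equation}

\subsection{Lower bounds for all algorithms}

The following is our main result.

\begin{thm}\label{thm:lower}
For every set of cuts $\calC$, every $\mu>0$ and every $0<\epsilon\le10^{-6}D_\circ(\mu)$,
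\[
N_\calC(\epsilon)\ge\tfrac12\exp\big(H_\circ(\mu)/40\big)-1.
\]
This holds even if $f(\cdot,\zeta)=F$ is noiseless and $C^\infty$, and each query returns all derivatives of $F$. When $\calC=\emptyset$, the hard risks also satisfy $\nabla^2F\succeq-\delta v_1v_1^T$.
\end{thm}

In particular, an algorithm cannot avoid this bound by learning a preconditioner from the gradients or Hessians it observes. A second and simpler obstruction comes from noise.

\begin{prop}\label{prop:stat}
For every $\calC$ and $t>0$, we have $N_\calC(\Psi(t)/20)>r^2/(100\,t\,\Psi(t))$. This holds even for convex quadratic risks with $A$ known.
\end{prop}

\subsection{Upper bounds by SGD with a blockwise ridge}

The matrix $B=\sum_ib_iv_iv_i^T$ is a multiple of the identity on each block, so the learner can compute it. It also satisfies $B\succeq\delta A$. Given a center $z$, we run the following iteration with a fresh sample at each step:
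\begin{equation}\label{eq:sgd}
w_0=z,\qquad w_{k+1}=w_k-\eta\big(\nabla f(w_k,\zeta_{k+1})+B(w_k-z)\big),\qquad\bar w_n=\frac1n\sum_{k=0}^{n-1}w_k.
\end{equation}
For $\calC=\emptyset$ and $z=0$, this is averaged SGD with the ordinary ridge weight $\delta$.

\begin{thm}\label{thm:sgd}
Under Assumption \ref{aspt:main}, if $z=0$ and $0<\eta\le1/4$, then
\[
\E G(\bar w_n)\le\sum_ia_i+\Psi\Big(\frac1{\eta n}\Big)+\eta r^2.
\]
\end{thm}

The three terms are the cost of convexification, the bias from stopping early, and the variance. Only the first depends on $\delta$ or $\calC$. To go below it, we restart from random centers and select one output by data splitting.

\begin{thm}\label{thm:restart}
Under Assumption \ref{aspt:main}, let $\mu>0$, $0<t\le1$ and $\epsilon\ge\max\{D(\mu),\Psi(t)\}$. Put $H=H(\mu)$ and
\[
n=\Big\lceil\frac{4+r^2/\epsilon}{t}\Big\rceil,\qquad\eta=\frac1{nt},\qquad R=\lceil8e^{2H}\rceil,\qquad n'=\lceil264Re^Hn\rceil .
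\]
Run \eqref{eq:sgd} independently from $R$ centers drawn from $\calN(0,I_p)$. Among the $R$ averages, let $\hat w$ have the smallest empirical loss on $n'$ further samples. Then $\Prob(G(\hat w)\le12\epsilon)\ge2/3$. Consequently, for a universal constant $C$,
\[
N_\calC(12\epsilon)\le Ce^{5H(\mu)}\,\frac{1+r^2/\epsilon}{t}.
\]
\end{thm}

The centers have norm about $\sqrt p$, yet neither the number of runs nor the size of the validation set depends on $p$ directly.

\subsection{Query complexity at a given error target}

\begin{cor}\label{cor:main}
Let $0<\epsilon\le r^2\wedge\tr(A)$. Let $t\in(0,1]$ solve $\Psi(t)=\epsilon$, and put $n_\epsilon=r^2/(t\epsilon)$. If $\epsilon<\sum_ia_i$, put $H_\epsilon=H(\mu)$, where $D(\mu)=\epsilon$. Otherwise put $H_\epsilon=0$. Then
\[
N_\calC(12\epsilon)\le Cn_\epsilon e^{5H_\epsilon},\qquad N_\calC(c\epsilon)\ge c\big(n_\epsilon+e^{cH_\epsilon}\big),
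\]
where $C$ is universal and $c>0$ depends only on $\lambda_6$.
\end{cor}

So the logarithm of the complexity is $\log n_\epsilon+H_\epsilon$, up to constants in this quantity and in the accuracy. The first term is the statistical cost of the convex problem. The second is a search cost, and it carries all the dependence on $\delta$ and $\calC$.

\begin{rem}
An estimate $\hat A$ with $\|\hat A-A\|\le\lambda_{m+1}$ is worth as much as $\calC=\{1,\ldots,m\}$. One such estimate is $\sum_{i\le m}\lambda_iv_iv_i^T$, so the lower bounds apply. Conversely, for symmetric $\hat A$, the matrix $\hat B=\delta(\hat A+\lambda_{m+1}I)$ satisfies $\delta A\preceq\hat B\preceq3B$. If it replaces $B$ in \eqref{eq:sgd}, the proof of Lemma \ref{lem:sgd} applies with $\eta\le1/8$ and $3a_i$ in place of $a_i$. Only constants change in the upper bounds.
\end{rem}

\subsection{Geometric interpretation}

It may seem that negative curvature along $v_1$ should cost only $O(\delta)$, since $0$ and $w^*$ differ by at most one in that direction. We explain informally why it costs more.

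Let $S$ be an unknown half of $k$ coordinates, where $\lambda_k\approx\delta$. Take $w^*=\mathbf 1_S$ and $v_1\propto-\mathbf 1_{S^c}$. Then $0$ and $w^*$ have the same $v_1$-coordinate. However, for a typical other half $S'$, the point $\mathbf 1_{S'}$ has $v_1$-coordinate of order $-\sqrt k$.

Now build a convex bowl whose flat floor is the convex hull of many such candidates, and bend the floor downward along $v_1$ near $\mathbf 1_S$. Curvature $-\delta$ over a distance of order $\sqrt k$ gives a drop of order $\delta k$. A learner who knows $v_1$ adds the penalty $\frac\delta2\langle v_1,w\rangle^2$, which restores convexity and vanishes at $w^*$. A learner who does not must test the corners of the floor one at a time.

The proof replaces the binary choices by angles, which gives the logarithms in $H$. It also hides one such direction in each block.

\section{Low Effective Dimension}\label{sec:low}

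In Propositions \ref{prop:top}--\ref{prop:exp}, we fix an infinite spectrum and allow $\calC\subseteq\{1,2,\ldots\}$. We write $N$ for the supremum of $N_\calC(\epsilon)$ over $p$, with the spectrum and the cuts truncated accordingly. The statements hold for all sufficiently small $\epsilon$. The constants $c,C$, and those implied by $\asymp$, $\lesssim$ and $\gtrsim$, depend only on $\gamma$, $r$ and, where it occurs, $q$.

\subsection{Polynomial decay with leading eigenvectors}

\begin{prop}\label{prop:top}
Let $\lambda_i=i^{-1-\gamma}$ with $\gamma>0$. Suppose the top $m$ eigenvectors are known, where $0\le m\le\infty$ and $\lambda_\infty=0$.
\begin{enumerate}[1)]
\item If $\delta\lambda_{m+1}\le c\epsilon^{1+1/\gamma}$ and $\delta\le c\epsilon$, then $N\asymp\epsilon^{-2-1/\gamma}$.
\item If $\delta\lambda_{m+1}\le c\epsilon^{1+1/\gamma}$, then $\log N\asymp|\log\epsilon|+(\delta/\epsilon)^{1/\gamma}$.
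\item If $\delta\lambda_{m+1}\ge C\epsilon^{1+1/\gamma}$, then $\log N\asymp\epsilon^{-1/\gamma}$.
\end{enumerate}
\end{prop}

For $m=0$, this gives the optimal exponents for both the sample size and $\delta$ in the problem of \citet[Proposition 3.4]{CLT20}. For $m=\infty$, the complexity is polynomial exactly when $\delta=O(\epsilon|\log\epsilon|^\gamma)$.

The dependence on $m$ is abrupt. For example, take $\gamma=1$ and $\delta=\epsilon^{3/2}$. With $C\epsilon^{-1/4}$ eigenvectors, $O(\epsilon^{-3})$ samples suffice. With $c\epsilon^{-1/4}$ eigenvectors, $\exp(\Theta(1/\epsilon))$ queries are needed, just as with none.

\subsection{Polynomial decay with a few subspaces}

With $q$ cuts, the penalty in \eqref{eq:sgd} has only $q+1$ ridge weights. The next result finds the best places to cut.

\begin{prop}\label{prop:q}
Let $\lambda_i=i^{-1-\gamma}$, fix an integer $q\ge0$, and put $\kappa_q=1/((1+\gamma)^{q+1}-1)$.
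\begin{enumerate}[1)]
\item If $\delta\le c\epsilon^{1+\kappa_q}$, then $N\asymp\epsilon^{-2-1/\gamma}$ for some set of $q$ cuts.
\item If $\delta\ge C\epsilon^{1+\kappa_q}$, then $\log N\gtrsim\epsilon^{-\kappa_q}$ for every set of $q$ cuts.
\item If $\delta\ge C\epsilon^{1+1/\gamma}$, then $\log N\asymp\epsilon^{-1/\gamma}$ for every $\calC$ with no cut below $\epsilon^{-1/\gamma}$.
\end{enumerate}
\end{prop}

PCA truncation must keep on the order of $\epsilon^{-1/\gamma}$ components to have bias $O(\epsilon)$. By part 3), that subspace does not raise the threshold. The single subspace used in part 1) has the much smaller dimension $\lfloor\epsilon^{-1/(\gamma(2+\gamma))}\rfloor$.

\subsection{Exponential decay and spiked spectra}

\begin{prop}\label{prop:exp}
Let $\lambda_i=e^{-\gamma(i-1)}$ with $\gamma>0$, and put $\ell=|\log\epsilon|$.
\begin{enumerate}[1)]
\item If $\calC=\emptyset$, then $\log N\asymp\ell\log(2+\delta\ell/\epsilon)$. Moreover, $N\asymp\ell/\epsilon^2$ when $\delta\le c\epsilon/\ell$.
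\item If $A$ is known, then $\log N\asymp\ell+\log^2(2+\delta/\epsilon)$. Moreover, $N\asymp\ell/\epsilon^2$ when $\delta\le c\epsilon$.
\end{enumerate}
\end{prop}

Without eigenvectors, the complexity is therefore polynomial exactly when $\delta=O(\epsilon/\ell)$. For comparison, Proposition 3.4 of \citet{CLT20} uses $\ell^3/\epsilon^3$ samples and assumes $\delta\lesssim\epsilon^3/\ell^2$.

Our last example shows how much a single eigenvector can be worth.

\begin{prop}\label{prop:spike}
Let $p\ge10$ and $\lambda_2=\cdots=\lambda_p=\delta=1/p$, so that $\tr(A)\le2$. Then
\[
N_\emptyset(10^{-7})\ge2^{(p-45)/40}-1,\qquad\text{whereas}\qquad N_{\{1\}}(\epsilon)\le\frac{Cp}{\epsilon}\Big(1+\frac{r^2}\epsilon\Big)\quad\text{for }\frac{24}p\le\epsilon\le1,
\]
with a universal constant $C$.
\end{prop}

\section{Conclusions and Future Works}

Under a Hessian bound of low effective dimension, the cost of non-convexity is governed by the profile $a_i=\lambda_i\wedge\delta\lambda_{\underline i}$. For polynomial and exponential spectra, isotropic ridge SGD has the optimal tolerance when the eigenvectors are unknown. For polynomial spectra, a few principal subspaces improve that tolerance by a power of $\epsilon$.

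Several questions remain. First, we have not determined the constants at the thresholds or in the exponents. Second, our upper bounds use averaged iterates, bounded noise variance and a global Hessian bound, whereas Theorem 2.4 of \citet{CLT20} treats the last iterate on the event that SGD stays in a local region. Third, Theorem \ref{thm:lower} counts queries and concerns the whole class in Assumption \ref{aspt:main}. In many regression models, $A$ is a covariance matrix that can be estimated from the covariates. It would be interesting to identify specific models in which a weighted ridge improves on the isotropic one as much as it does in the worst case.

\appendix

\section{Proof of the Main Results in Section \ref{sec:general}}

\subsection{Preliminaries}

The first lemma supplies many well separated angle vectors.

\begin{lem}\label{lem:pack}
Let $\alpha_1,\ldots,\alpha_J,\mu>0$. Put $\beta_j=\sqrt{\alpha_j(\alpha_j\wedge\mu)}$ and $\Delta=\sum_j\alpha_j\wedge\mu$. There is a finite set $\Theta\subset(\reals/2\pi\mathbb Z)^J$ with $\log|\Theta|\ge\frac18\sum_j\log(1+\alpha_j/\mu)$ such that
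\[
d(\theta,\theta'):=\sum_j\beta_j\sin^2\frac{\theta_j-\theta_j'}2>\frac\Delta8\qquad\text{for distinct }\theta,\theta'\in\Theta.
\]
\end{lem}

\begin{proof}
If $U$ is uniform on an interval of length $\pi$ and $s\ge0$, then
\[
\E e^{-s\sin^2U}\le\E\frac1{1+s\sin^2U}=(1+s)^{-1/2}.
\]
Put $s_j=\beta_j/\mu$. This equals $\alpha_j/\mu$ if $\alpha_j\le\mu$, and $\sqrt{\alpha_j/\mu}$ otherwise. Therefore
\[
\Delta/\mu=\sum_js_j\wedge1\le2\sum_j\log(1+s_j),\qquad(1+s_j)^2\ge1+\alpha_j/\mu.
\]
For fixed $\theta$ and uniform $\theta'$, Markov's inequality applied to $e^{-d/\mu}$ gives
\[
\Prob\big(d(\theta,\theta')\le\Delta/8\big)\le e^{\Delta/(8\mu)}\prod_j(1+s_j)^{-1/2}\le\prod_j(1+s_j)^{-1/4}\le\prod_j(1+\alpha_j/\mu)^{-1/8}.
\]
Take a maximal set $\Theta$ with the required separation. It is finite by compactness. The sets $\{\theta':d(\theta,\theta')\le\Delta/8\}$ with $\theta\in\Theta$ cover the torus, which gives the bound on $|\Theta|$.
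\end{proof}

The second lemma bends the floor of a convex bowl near one corner.

\begin{lem}\label{lem:bowl}
Let $0\prec M\preceq I$ and $h>0$. Let $(w_\theta,u_\theta)_{\theta\in\Theta}$ be a finite family of pairs of vectors with
\[
u_\theta u_\theta^T\preceq M,\qquad\langle u_\theta,w_\theta\rangle=0,\qquad\langle u_\theta,w_{\theta'}\rangle\le-4h\quad(\theta'\ne\theta).
\]
Then there are $C^\infty$ functions $F_{\rm ref}\ge0$ and $F_\theta$, and pairwise disjoint sets $\calR_\theta$, such that:
\begin{enumerate}[1)]
\item $-u_\theta u_\theta^T\preceq\nabla^2F_\theta\preceq M$ everywhere;
\item $F_\theta$ has a global minimizer within distance $1/2$ of $w_\theta$, and $\min F_\theta\le-h^2/5$;
\item $F_\theta=F_{\rm ref}$ in a neighborhood of every point outside $\calR_\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $K$ be the convex hull of the points $w_\theta$, and let $\Pi$ be the projection onto $K$ in the norm $\|\cdot\|_M$. Define
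\begin{gather*}
Q_\theta(w,x)=\tfrac12\|w-x\|_M^2-\tfrac14\big(\langle u_\theta,x\rangle+h\big)_+^2,\qquad\tilde F_\theta(w)=\min_{x\in K}Q_\theta(w,x),\\
\tilde F_{\rm ref}(w)=\tfrac12\|w-\Pi w\|_M^2,\qquad\calR_\theta=\{w:\langle u_\theta,\Pi w\rangle>-2h\}.
\end{gather*}
Write $\Pi w=\sum_\theta\pi_\theta w_\theta$ as a convex combination. Then $\langle u_\theta,\Pi w\rangle\le-4h(1-\pi_\theta)$. So $w\in\calR_\theta$ forces $\pi_\theta>1/2$, and the sets $\calR_\theta$ are disjoint. From now on, abbreviate $u=u_\theta$.

\emph{Curvature.} The function $\frac12\|w\|_M^2-\tilde F_\theta(w)$ is a maximum of affine functions, so it is convex. Next,
\begin{align*}
Q_\theta(w,x)+\tfrac12\langle u,w\rangle^2={}&\tfrac12\|w-x\|^2_{M-uu^T}+\big\langle u,w-\tfrac x2\big\rangle^2\\
&+\tfrac14\Big(\langle u,x\rangle^2-\big(\langle u,x\rangle+h\big)_+^2\Big).
\end{align*}
The function $s\mapsto s^2-(s+h)_+^2$ has a nondecreasing derivative, so all three terms are jointly convex in $(w,x)$. Minimizing over $x\in K$ shows that $\tilde F_\theta+\frac12\langle u,\cdot\rangle^2$ is convex.

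\emph{Minimum.} On $K$ we have $\langle u,x\rangle\le0$, with equality only at $w_\theta$. Thus $\tilde F_\theta$ has the unique minimizer $w_\theta$, with value $-h^2/4$. Also $\tilde F_\theta\ge\tilde F_{\rm ref}-h^2/4$, which tends to infinity with $\|w\|$.

\emph{Agreement.} Suppose that $\langle u,\Pi w\rangle\le-h$. The second term of $Q_\theta(w,\cdot)$ and its gradient then vanish at $\Pi w$. So $\Pi w$ satisfies the first order condition for minimizing the convex $C^1$ function $Q_\theta(w,\cdot)$ over $K$. Hence $\tilde F_\theta(w)=\tilde F_{\rm ref}(w)$. Moreover,
\[
|\langle u,\Pi w-\Pi w'\rangle|\le\|\Pi w-\Pi w'\|_M\le\|w-w'\|_M\le\|w-w'\|.
\]
It follows that $\tilde F_\theta=\tilde F_{\rm ref}$ within distance $h$ of every point outside $\calR_\theta$.

\emph{Smoothing.} Obtain $F_\theta$ and $F_{\rm ref}$ by convolving $\tilde F_\theta$ and $\tilde F_{\rm ref}$ with one $C^\infty$ probability density supported in $\{\|w\|\le\sigma\}$, where $\sigma<h$. Convolution preserves convexity and changes a quadratic only by an affine function. This gives 1), and the preceding paragraph gives 3). As $\sigma\to0$, the functions $F_\theta$ converge locally uniformly to $\tilde F_\theta$, and they tend to infinity with $\|w\|$ uniformly in $\sigma$. Their minimizers therefore converge to $w_\theta$, and their minimum values converge to $-h^2/4$. Since $\Theta$ is finite, one small $\sigma$ gives 2) for all $\theta$.
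\end{proof}

The third lemma analyzes one SGD run.

\begin{lem}\label{lem:sgd}
Under Assumption \ref{aspt:main}, let $0<\eta\le1/4$, $t=1/(\eta n)$ and
\[
\Gamma(z)=\sum_i\big(a_i+\lambda_i\wedge t\big)\langle v_i,z-w^*\rangle^2+\eta r^2.
\]
For every fixed center $z$, the run \eqref{eq:sgd} satisfies $\E G(\bar w_n)\le\Gamma(z)$ and $\E\|\bar w_n-z\|^2\le4\Gamma(z)/t$.
\end{lem}

\begin{proof}
Let $U(w)=G(w)+\frac12\|w-z\|_B^2$. Then $U\ge0$ and $0\preceq\nabla^2U\preceq2I$. In particular, $0\le U(w-\frac12\nabla U(w))\le U(w)-\frac14\|\nabla U(w)\|^2$. Write $\E_k$ for expectation given the first $k$ steps. For any fixed $x$, convexity gives
\begin{align}
\E_k\|w_{k+1}-x\|^2&\le\|w_k-x\|^2-2\eta\big(U(w_k)-U(x)\big)+4\eta^2U(w_k)+\eta^2r^2\notag\\
&\le\|w_k-x\|^2-\eta U(w_k)+2\eta U(x)+\eta^2r^2.\label{eq:step}
\end{align}
Choose $x$ to agree with $z$ along $v_i$ if $\lambda_i\le b_i+t$, and with $w^*$ along $v_i$ otherwise. Since $2G(x)\le\|x-w^*\|_A^2$,
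\[
2U(x)+t\|z-x\|^2+\eta r^2\le\sum_i\big(\lambda_i\wedge(b_i+t)\big)\langle v_i,z-w^*\rangle^2+\eta r^2\le\Gamma(z).
\]
Sum \eqref{eq:step} over $k<l$ and multiply by $t$. For $0\le l\le n$, we obtain
\[
t\,\E\|w_l-x\|^2+\frac1n\sum_{k<l}\E U(w_k)\le\Gamma(z).
\]
By Jensen's inequality, $\E G(\bar w_n)\le\E U(\bar w_n)\le\Gamma(z)$ and $\E\|\bar w_n-x\|^2\le\Gamma(z)/t$. Combining the latter with $\|z-x\|^2\le\Gamma(z)/t$ proves the second claim.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The hypothesis implies $\delta>0$, so every $a_i$ is positive. Let $e_1,\ldots,e_p$ be the standard basis, and write $\reals^S=\Span(e_i:i\in S)$.

\medskip\noindent\textbf{Step 1:} we choose the candidate minimizers. Let $J=\lfloor(p-1)/5\rfloor$, and put $\alpha_j=a_{5j+1}$ for $1\le j\le J$. Take $\beta_j$, $\Delta$ and $\Theta$ from Lemma \ref{lem:pack}. Every index $6\le i\le p$ lies in one of the sets $\{5j+1,\ldots,5j+5\}$, and then $a_i\le\alpha_j$. Hence
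\begin{equation}\label{eq:size}
\Delta\ge D_\circ(\mu)/5,\qquad\log|\Theta|\ge H_\circ(\mu)/40.
\end{equation}

We select disjoint triples of coordinates as follows.
\begin{itemize}
\item If $5j-2$ and $5j$ lie in the same block, put $I_j=\{5j-2,5j-1,5j\}$ and call $j$ \emph{hidden}.
\item Otherwise, put $I_j=\{5j-4,5j-3,5j-2\}$ and call $j$ \emph{exposed}.
\end{itemize}
In both cases $\alpha_j\le a_{5j}\le b_{5j}$. In the exposed case, the block containing $5j$ starts no earlier than $5j-1$. Therefore
\begin{equation}\label{eq:alpha}
\alpha_j\le\delta\lambda_{\min S}\ \text{ if $j$ is hidden in the block $S$},\qquad\alpha_j\le\delta\lambda_{5j-1}\ \text{ if $j$ is exposed}.
\end{equation}

For $\theta\in\Theta$, define an orthonormal basis of $\reals^{I_j}$ by
\[
x_j=\frac{(1,\cos\theta_j,\sin\theta_j)}{\sqrt2},\qquad y_j=\frac{(-1,\cos\theta_j,\sin\theta_j)}{\sqrt2},\qquad o_j=(0,-\sin\theta_j,\cos\theta_j),
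\]
and set
\[
w_\theta=\frac12\sum_jx_j,\qquad u_\theta=\frac1{\sqrt\Delta}\sum_j\beta_jy_j,\qquad h=\frac{\sqrt\Delta}{64}.
\]
Since $\langle y_j(\theta),x_j(\theta')\rangle=-\sin^2((\theta_j-\theta_j')/2)$, we have
\[
\langle u_\theta,w_{\theta'}\rangle=-\frac{d(\theta,\theta')}{2\sqrt\Delta}.
\]
This is zero for $\theta'=\theta$, and less than $-4h$ otherwise.

Let $M$ be the diagonal matrix with entry $\alpha_j$ on $I_j$ and entry $\lambda_p$ on the unused coordinates. Then $0\prec M\preceq I$. Also $u_\theta^TM^{-1}u_\theta=\Delta^{-1}\sum_j\beta_j^2/\alpha_j=1$, so $u_\theta u_\theta^T\preceq M$ by the Cauchy--Schwarz inequality. Lemma \ref{lem:bowl} now supplies $F_\theta$, $F_{\rm ref}$ and $\calR_\theta$.

\medskip\noindent\textbf{Step 2:} we construct an eigenbasis for each $\theta$. In the standard basis, replace the three vectors of each hidden triple by $x_j,y_j,o_j$. Call the resulting orthonormal basis $g_1,\ldots,g_p$. In a block without hidden triples, put $v_i=g_i$.

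In a block $S$ with hidden triples, let $u_S=\sum\beta_jy_j$, where the sum is over these triples. List $u_S$ first, followed by the vectors $g_i$, $i\in S$, in their order, but omit the vector $y_j$ of the last hidden triple in $S$. Its coefficient in $u_S$ is positive, so this list is a basis of $\reals^S$. Apply the Gram--Schmidt procedure to the list, and call the output $(v_i)_{i\in S}$.

The basis $v_1,\ldots,v_p$ has four properties.
\begin{enumerate}[(a)]
\item The vectors $(v_i)_{i\in S}$ span $\reals^S$ for every block $S$. So the side information does not depend on $\theta$.
\item If $S$ contains a hidden triple, then $u_S$ is a multiple of $v_{\min S}$.
\item Each $g_i$ that is not the vector $y_j$ of a hidden triple equals $v_i$ or $v_{i+1}$. Indeed, it is orthogonal to every other vector in the list, so Gram--Schmidt leaves it unchanged. Its position increases by at most one.
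\item $\reals^{I_j}\subseteq\Span(v_1,\ldots,v_{5j+1})$ for every $j$. Indeed, a retained $g_i$ has position at most $i+1$. An omitted $g_i$ is a combination of $u_S$ and earlier vectors $y_j$, all of which have position at most $i$.
\end{enumerate}

\medskip\noindent\textbf{Step 3:} we verify Assumption \ref{aspt:main} for $f(\cdot,\zeta)=F_\theta$ and $A_\theta=\sum_i\lambda_iv_iv_i^T$.

For $s>0$, let $P_s(X)$ be the projector onto the span of the eigenvectors of $X$ with eigenvalue greater than $s$. If $s<\lambda_p$, then $P_s(A_\theta)=I$. If $s\ge\lambda_p$, then $P_s(M)$ projects onto the sum of the spaces $\reals^{I_j}$ with $\alpha_j>s$. For such $j$ we have $\lambda_{5j+1}\ge\alpha_j>s$, so (d) places $\reals^{I_j}$ in the range of $P_s(A_\theta)$. In both cases $P_s(M)\preceq P_s(A_\theta)$. Integrating over $s$ gives
\[
M\preceq A_\theta.
\]

Next, $\sqrt\Delta\,u_\theta$ is the sum of the vectors $u_S$ and of the vectors $\beta_jy_j$ with $j$ exposed. By (b), $u_S$ is an eigenvector with eigenvalue $\lambda_{\min S}$. By (c), an exposed $y_j$ is a combination of eigenvectors $e_i$, $i\in I_j$, whose eigenvalues are at least $\lambda_{5j-1}$. Different summands involve different eigenvectors. Hence \eqref{eq:alpha} gives
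\[
u_\theta^T(\delta A_\theta)^{-1}u_\theta\le\frac1\Delta\sum_j\frac{\beta_j^2}{\alpha_j}=1,\qquad\text{so}\qquad u_\theta u_\theta^T\preceq\delta A_\theta.
\]
Together with Lemma \ref{lem:bowl}, these two inequalities give $-\delta A_\theta\preceq\nabla^2F_\theta\preceq A_\theta$. If $\calC=\emptyset$, all triples are hidden in one block and $u_\theta$ is a multiple of $v_1$. In that case $u_\theta u_\theta^T\preceq\delta v_1v_1^T$.

Finally, $w_\theta$ is a combination of the vectors in (c), with coefficients at most $1/2$ in absolute value. The minimizer given by Lemma \ref{lem:bowl} therefore satisfies $|\langle v_i,w^*\rangle|\le1$ for all $i$. The noise condition is trivial.

\medskip\noindent\textbf{Step 4:} we count queries. Consider an algorithm with at most $N$ queries, where $N+1\le|\Theta|/2$. Fix its random seed and run it on $F_{\rm ref}$, with the side information from (a). Its queries and its output $\hat w$ meet at most $N+1$ of the disjoint sets $\calR_\theta$.

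For every other $\theta$, all derivatives of $F_\theta$ and $F_{\rm ref}$ agree at these points. By induction on the queries, the run on $F_\theta$ is identical. By \eqref{eq:size}, its error is
\[
F_\theta(\hat w)-\min F_\theta\ge F_{\rm ref}(\hat w)+\frac{h^2}5\ge\frac{D_\circ(\mu)}{102400}>\epsilon.
\]
Averaging over the seed, there is one $\theta$ on which the algorithm fails with probability at least $1/2$. Hence $N_\calC(\epsilon)>|\Theta|/2-1$, and \eqref{eq:size} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
Put $s_i=\lambda_i\wedge t$ and $\tau^2=r^2/(t\Psi(t))$. Take $v_i=e_i$ and draw $w^*$ uniformly from $\{-1,1\}^p$. Let
\[
f(w,\zeta)=\sum_is_i\big(\tfrac12w_i^2-\zeta^{(i)}w_i\big),\qquad\zeta\sim\calN(w^*,\tau^2I).
\]
Then $G(w)=\frac12\sum_is_i(w_i-w_i^*)^2$, and the gradient variance is $\tau^2\sum_is_i^2\le r^2$. So Assumption \ref{aspt:main} holds.

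An algorithm with $N\le\tau^2/100$ queries touches at most $N$ samples, and we may reveal these in full. The Bayes test for the sign of $w_i^*$ then errs with probability at least $\Prob(\calN(0,1)>0.1)\ge0.46$. Hence the variable
\[
Y=\frac1{\Psi(t)}\sum_is_i1_{\hat w_iw_i^*\le0}\in[0,1]
\]
has mean at least $0.46$. It follows that $\Prob(Y>0.1)\ge0.36/0.9>1/3$. Since $G(\hat w)\ge\Psi(t)Y/2$, the algorithm fails at accuracy $\Psi(t)/20$ for some $w^*$.
\end{proof}

\subsection{Proof of the upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Apply Lemma \ref{lem:sgd} with $z=0$, and use $|\langle v_i,w^*\rangle|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:restart}]
The parameters satisfy $\eta\le1/4$, $\eta r^2\le\epsilon$ and $t=1/(\eta n)$, so Lemma \ref{lem:sgd} applies. Write $z_i=\langle v_i,z\rangle$ and $w_i^*=\langle v_i,w^*\rangle$.

\medskip\noindent\textbf{Step 1:} we show that some run succeeds. Let $P$ be the joint law of the center and the samples of one run. Define a law $Q$ by changing the law of $z_i$ to $\calN(w_i^*,\mu/a_i)$ whenever $a_i>\mu$, keeping all coordinates and samples independent. Under $Q$, the mean of $(z_i-w_i^*)^2$ is $\mu/a_i$ for these $i$, and at most $2$ for the others. Therefore
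\[
\E_QG(\bar w_n)\le\E_Q\Gamma(z)\le2D(\mu)+2\Psi(t)+\epsilon\le5\epsilon.
\]
So the event $E=\{G(\bar w_n)\le10\epsilon\}$ has $Q(E)\ge1/2$.

For $s\ge1$ we have $1/s+\log s\le\log(4s)\le2\log(1+s)$. Thus
\[
\mathrm{KL}(Q\|P)=\frac12\sum_{a_i>\mu}\Big(\frac\mu{a_i}+(w_i^*)^2-1+\log\frac{a_i}\mu\Big)\le H.
\]
The data processing inequality gives $\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$. Hence $P(E)\ge e^{-2H}/4$. The probability that $E$ fails in all $R$ runs is at most $e^{-2}<1/6$.

\medskip\noindent\textbf{Step 2:} we show that validation finds a good run. Let $g$ be the empirical loss on the validation samples minus $F$. It is independent of the runs, and $\E\|\nabla g(w)\|^2\le r^2/n'$ for every $w$.

Let $z'\sim\calN(0,I_p)$ be independent of everything else. The Gaussian Poincar\'e inequality \citep[Theorem 3.20]{BLM13} states that $\E(\phi(z)-\phi(z'))^2\le2\E\|\nabla\phi(z)\|^2$ for every $C^1$ function $\phi$. Applying it conditionally on $g$ gives
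\[
\E\big(g(z)-g(z')\big)^2\le2r^2/n'.
\]
Integrating $\nabla g$ along the segment from $z$ to $\bar w_n$, conditionally on the run, gives
\[
\E\big(g(\bar w_n)-g(z)\big)^2\le\frac{r^2}{n'}\E\|\bar w_n-z\|^2\le\frac{4r^2}{tn'}\E_P\Gamma(z).
\]
Since $a_i\le(1+a_1/\mu)(a_i\wedge\mu)\le e^H(a_i\wedge\mu)$, we have $\E_P\Gamma(z)\le5e^H\epsilon$. Also $\epsilon\ge\Psi(t)\ge t$. Consequently
\[
\E\big(g(\bar w_n)-g(z')\big)^2\le\frac{r^2}{n'}\Big(4+\frac{40e^H\epsilon}t\Big)\le\frac{44e^Hr^2\epsilon}{tn'}\le\frac{\epsilon^2}{6R}.
\]
By Markov's inequality and a union bound, with probability at least $5/6$ all $R$ values $g(\bar w_n)$ lie within $\epsilon$ of the same number $g(z')$. On this event, the risk of $\hat w$ is within $2\epsilon$ of the best of the $R$ risks. Together with Step 1, this gives $\Prob(G(\hat w)\le12\epsilon)\ge2/3$. The procedure uses $R(n+n')=O(e^{5H}n)$ queries.
\end{proof}

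\begin{proof}[Proof of Corollary \ref{cor:main}]
The upper bound is Theorem \ref{thm:restart}, where we let $\mu\to\infty$ if $\epsilon\ge\sum_ia_i$. For $c\le1/20$, Proposition \ref{prop:stat} gives $N_\calC(c\epsilon)>n_\epsilon/100$. In particular $N_\calC(c\epsilon)\ge1$, which settles the case $H_\epsilon=0$. Otherwise, for $c\le10^{-6}\lambda_6/6$, Theorem \ref{thm:lower} and \eqref{eq:circ} give $N_\calC(c\epsilon)\ge\frac14\exp(\lambda_6H_\epsilon/240)$. Averaging the two lower bounds proves the claim.
\end{proof}

\section{Proof of the Results on Low Effective Dimension in Section \ref{sec:low}}

Let $\Lambda(t)=\sum_i\log(1+\lambda_i/t)$. For $0<t\le1$, comparison of the infinite sums with integrals gives
\begin{align*}
\Psi(t)&\asymp t^{\gamma/(1+\gamma)},&\Lambda(t)&\asymp t^{-1/(1+\gamma)}&&\text{for polynomial decay},\\
\Psi(t)&\asymp t\log(e/t),&\Lambda(t)&\asymp\log^2(e/t)&&\text{for exponential decay}.
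\end{align*}
Put $n_*=\epsilon^{-2-1/\gamma}$ in the first case and $n_*=\ell/\epsilon^2$ in the second. The sums in dimension $p$ increase to the infinite sums, so the upper bounds hold for all $p$ and the lower bounds hold for large $p$. Choosing $t$ with $\Psi(t)$ a suitable constant multiple of $\epsilon$, we obtain three facts.
\begin{enumerate}[(F1)]
\item Always $N\gtrsim n_*$. If $\sum_ia_i\le\epsilon/12$, then $N\asymp n_*$. This follows from Proposition \ref{prop:stat}, Theorem \ref{thm:sgd} and Markov's inequality.
\item If $D(\mu)\le\epsilon/12$, then $\log N\lesssim|\log\epsilon|+H(\mu)$, by Theorem \ref{thm:restart}.
\item If $D(\mu)\ge C\epsilon$, then $\log N\gtrsim|\log\epsilon|+H(\mu)$, by Theorem \ref{thm:lower}, \eqref{eq:circ} and (F1).
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:top}]
Let $s=\delta\lambda_{m+1}$. Then $a_i=\max\{\delta\lambda_i,\lambda_i\wedge s\}$. For $\nu>0$, with $\Psi(0)=0$, this gives
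\begin{equation}\label{eq:sandwich}
\delta\Psi(\nu)\le D(\delta\nu)\le\delta\Psi(\nu)+\Psi(s),\qquad\Lambda(\nu)\le H(\delta\nu)\le\Lambda(\nu)+\frac{\Psi(s)}{\delta\nu}.
\end{equation}
Choose $c$ so that $s\le c\epsilon^{1+1/\gamma}$ implies $\Psi(s)\le\epsilon/24$, and so that $c\Psi(1)\le1/24$.

For 1), we have $\sum_ia_i\le\delta\Psi(1)+\Psi(s)\le\epsilon/12$, and (F1) applies.

For 2), we may assume $\delta>c\epsilon$. Take $\nu=c'(\epsilon/\delta)^{1+1/\gamma}$, with $c'$ small enough that $\nu\le1$ and $\delta\Psi(\nu)\le\epsilon/24$. Both $\Lambda(\nu)$ and $\epsilon/(\delta\nu)$ are $O((\delta/\epsilon)^{1/\gamma})$, so \eqref{eq:sandwich} and (F2) give the upper bound. For the lower bound, take $\nu=C'(\epsilon/\delta)^{1+1/\gamma}$ with $C'$ large. If $\nu\le1$, use \eqref{eq:sandwich} and (F3). If $\nu>1$, then $\delta/\epsilon$ is bounded and (F1) suffices.

For 3), note that $a_i\le\lambda_i$ for every $\calC$. So (F2) with $\mu=c'\epsilon^{1+1/\gamma}$ shows that
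\begin{equation}\label{eq:always}
\log N\lesssim\epsilon^{-1/\gamma}\qquad\text{for all $\calC$ and all $\delta\le1$}.
\end{equation}
For $\mu=C\epsilon^{1+1/\gamma}\le s$, we have $D(\mu)=\Psi(\mu)$ and $H(\mu)\ge(\log2)D(\mu)/\mu\gtrsim\epsilon^{-1/\gamma}$. When $C$ is large, (F3) gives the matching lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:q}]
Let $T=\epsilon^{-\kappa_q}$, $k_0=1$ and $k_l=Tk_{l-1}^{1+\gamma}$. Then $k_l=T^{((1+\gamma)^l-1)/\gamma}$, so $k_1=T$ and $k_{q+1}=\epsilon^{-1/\gamma}$.

For 1), cut at $\lfloor k_1\rfloor,\ldots,\lfloor k_q\rfloor$. The $l$-th block starts no earlier than $k_{l-1}$, so on this block
\[
b_i\le\delta k_{l-1}^{-1-\gamma}=\delta T/k_l\le c\epsilon/k_l.
\]
For $l\le q$, the block has at most $k_l$ elements. Hence $\sum_ia_i\le qc\epsilon+\Psi(c\epsilon^{1+1/\gamma})$. This is at most $\epsilon/12$ for small $c$, and (F1) applies.

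For 2), one of the $q+1$ intervals $[k_{l-1},k_l)$ contains no cut. For this $l$, every $i\le k_l$ has $\underline i\le2k_{l-1}$. Thus $b_i\ge2^{-1-\gamma}C\epsilon/k_l$ for these $i$. Define $\sigma\in(0,1)$ by $\sigma^{-\gamma}=2\cdot10^6$, and take
\[
\mu=\sigma^{-1-\gamma}\epsilon/k_l,\qquad C\ge(2/\sigma)^{1+\gamma}.
\]
For $i\le\sigma k_l$ we have $b_i\ge\mu$. We also have $\lambda_i\ge(\sigma k_l)^{-1-\gamma}\ge\mu$, because $k_l^{-\gamma}\ge\epsilon$. Since $k_l\ge T$, at least $\sigma k_l/2$ of these indices are $6$ or larger when $\epsilon$ is small. Therefore
\[
D_\circ(\mu)\ge\sigma k_l\mu/2=10^6\epsilon,\qquad H_\circ(\mu)\ge(\sigma k_l/2)\log2\gtrsim T,
\]
and Theorem \ref{thm:lower} applies.

For 3), the interval $[1,\epsilon^{-1/\gamma})$ contains no cut. The preceding argument with $q=0$ gives the lower bound, and \eqref{eq:always} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
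For 1), we have $a_i=\lambda_i\wedge\delta$ and $\sum_ia_i=\Psi(\delta)$. So (F1) covers $\delta\le c\epsilon/\ell$. For the general upper bound, take $\mu=c\epsilon/\ell$, so that $D(\mu)\le\Psi(\mu)\le\epsilon/12$. There are $O(\ell)$ indices with $\lambda_i>\mu$, and each contributes at most $\log(1+\delta/\mu)$ to $H(\mu)$. The others contribute $O(1)$ in total. Now apply (F2).

For the lower bound, take $\mu=C\epsilon/\ell$ with $C$ large. If $\mu>\delta$, then (F1) suffices. Otherwise $D(\mu)=\Psi(\mu)$. There are $\Omega(\ell)$ indices with $\lambda_i\ge\sqrt\mu$, and each satisfies $a_i/\mu\ge\sqrt{\delta/\mu}\ge1$. Hence $H(\mu)\gtrsim\ell\log(2+\delta/\mu)$, and (F3) applies.

For 2), we have $a_i=\delta\lambda_i$, so (F1) covers $\delta\le c\epsilon$. In general, $D(\delta\nu)=\delta\Psi(\nu)$ and $H(\delta\nu)=\Lambda(\nu)$. If $\nu\le1$ and $\Psi(\nu)\asymp\epsilon/\delta$, then $\Lambda(\nu)\asymp\log^2(2+\delta/\epsilon)$. For $\delta>c\epsilon$, apply (F2) with $\Psi(\nu)=c'\epsilon/\delta$ and (F3) with $\Psi(\nu)=C'\epsilon/\delta$. If the last equation has no solution, then $\delta/\epsilon$ is bounded and (F1) gives the lower bound.
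\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spike}]
If $\calC=\emptyset$, then $a_i=1/p$ for all $i$. With $\mu=1/p$, we get $D_\circ(\mu)\ge1/2$ and $H_\circ(\mu)=(p-5)\log2$. Theorem \ref{thm:lower} gives the first claim.

If $\calC=\{1\}$, then $\sum_ia_i=1/p+(p-1)/p^2\le\epsilon/12$, and $\Psi(t)\le pt$. Apply Theorem \ref{thm:sgd} with $\eta=1/(4+12r^2/\epsilon)$ and $n=\lceil12p/(\eta\epsilon)\rceil$. Then $\E G(\bar w_n)\le\epsilon/4$, and Markov's inequality gives the second claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adjiman et~al.(1998)]{ADFN98}
C.~S. Adjiman, S.~Dallwig, C.~A. Floudas and A.~Neumaier. A global optimization method, $\alpha$BB, for general twice-differentiable constrained NLPs. I. Theoretical advances. \emph{Computers \& Chemical Engineering}, 22, 1998.

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

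\bibitem[Cartis and Otemissov(2020)]{CO20}
C.~Cartis and A.~Otemissov. A dimensionality reduction technique for unconstrained global optimization of functions with low effective dimensionality. arXiv:2003.09673, 2020.

\bibitem[Cartis et~al.(2024)]{CLMO24}
C.~Cartis, X.~Liang, E.~Massart and A.~Otemissov. Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825, 2024.

\bibitem[Chen et~al.(2020)]{CLT20}
X.~Chen, Q.~Liu and X.~T. Tong. Dimension independent generalization error by stochastic gradient descent. arXiv:2003.11196, 2020.

\bibitem[De~Sa et~al.(2026)]{DABR26}
C.~De~Sa, T.~D. Ahle, Y.~Bulatov and C.~R\'e. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271, 2026.

\bibitem[Dieuleveut and Bach(2016)]{DB16}
A.~Dieuleveut and F.~Bach. Nonparametric stochastic approximation with large step-sizes. \emph{Annals of Statistics}, 44, 2016.

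\bibitem[Donoho et~al.(1990)]{DLM90}
D.~L. Donoho, R.~C. Liu and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Annals of Statistics}, 18, 1990.

\bibitem[Guzm\'an and Nemirovski(2015)]{GN15}
C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.

\bibitem[Kahal\'e(2026)]{K26}
N.~Kahal\'e. Stochastic gradient descent with initial regularization. arXiv:2608.22953, 2026.

\bibitem[Kuelbs and Li(1993)]{KL93}
J.~Kuelbs and W.~V. Li. Metric entropy and the small ball problem for Gaussian measures. \emph{Journal of Functional Analysis}, 116, 1993.

\bibitem[Lan(2012)]{L12}
G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133, 2012.

\bibitem[Li and Pan(2026)]{LP26}
J.~Li and S.~Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

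\bibitem[Li and Risteski(2016)]{LR16}
Y.~Li and A.~Risteski. Algorithms and matching lower bounds for approximately-convex optimization. In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem[Ma et~al.(2019)]{MCJFJ19}
Y.-A. Ma, Y.~Chen, C.~Jin, N.~Flammarion and M.~I. Jordan. Sampling can be faster than optimization. \emph{Proceedings of the National Academy of Sciences}, 116, 2019.

\bibitem[Nemirovski and Yudin(1983)]{NY83}
A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Pearce et~al.(2020)]{PLB20}
T.~Pearce, F.~Leibfried and A.~Brintrup. Uncertainty in neural networks: approximately Bayesian ensembling. In \emph{International Conference on Artificial Intelligence and Statistics}, 2020.

\bibitem[Su et~al.(2026)]{SZZ26}
H.~Su, L.~Zhang and J.~Zhao. First-order optimization under uniform nondegeneracy: geometry, computation, and information. arXiv:2609.06946, 2026.

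\bibitem[Vavasis(1992)]{V92}
S.~A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Mathematical Programming}, 57, 1992.

\bibitem[Zou et~al.(2021)]{ZWBGK21}
D.~Zou, J.~Wu, V.~Braverman, Q.~Gu and S.~M. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. In \emph{Conference on Learning Theory}, 2021.

\end{thebibliography}

\end{document}
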